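# How Far Does a Kink Reach? Sharp Stability and Sample Complexity of Real Analytic nICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (nICA) tries to recover hidden independent factors from a nonlinear mixture of them. Manring and Huang recently showed that real analytic mixtures are identifiable when the sources share a known density with kinks, such as the Laplace density. Their theorem requires the model to match the data distribution exactly. We prove a quantitative version, for unknown and unequal source densities, and show that it is optimal. Suppose that the unmixing map has a bounded Jacobian on a complex tube of half-width $a$, the mixing map is $L$-Lipschitz, and the source tails decay at exponential rate at least $\lambda$. A total variation error $\varepsilon$ then leaves a worst-case mean squared source error of exact order $(\log 1/\varepsilon)^{-4a\lambda/(\pi L)}$. The minimax risk from $n$ samples has exact order $(\log n)^{-4a\lambda/(\pi L)}$. At each fixed source value recovery is polynomial, with an exponent governed by the second largest source coordinate.

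## 1 Introduction

Nonlinear ICA models an observation $x\in\mathbb R^k$ as
$$x=f(s),\qquad s=g(x),$$
where the sources $s_1,\dots,s_k$ are independent and $f$ is a diffeomorphism with inverse $g$. If a fitted model has unmixing map $\tilde g$, then $h=\tilde g\circ f$ sends true sources to estimated ones. Manring and Huang (2026, Theorem 1) show that $h$ acts coordinatewise, up to a permutation, if it is real analytic and exactly preserves an iid law whose density has finitely many kinks. They leave open the sample complexity and the trade-off between approximation and recovery. Their argument rests on analytic continuation, which is unstable, so it gives no guarantee for an approximate fit.

In this paper we determine what a fit of accuracy $\varepsilon$ guarantees. With $a,L,\lambda$ as in the abstract, put
$$\kappa=\frac{\pi L}{2a},\qquad q=\frac{2\lambda}{\kappa}=\frac{4a\lambda}{\pi L},$$
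and let $s_{(2)}$ be the second largest of $|s_1|,\dots,|s_k|$. We prove upper and lower bounds for three quantities.

- **Error at a point.** The worst-case error at $s$ is a power of $\varepsilon$, and the exponent has order $e^{-\kappa s_{(2)}}$.
- **Average error.** The worst-case mean squared error has order $(\log 1/\varepsilon)^{-q}$.
- **Sample size.** Mean squared error $\delta$ requires $\exp(\Theta(\delta^{-1/q}))$ samples, and that many suffice.

Informally, a kink controls its source out to distance $T=\kappa^{-1}\log\log(1/\varepsilon)$. Sources can be mixed only where two of them exceed this distance at once, which for Laplace sources has probability of order $e^{-2\lambda T}$. The upper bounds allow unknown, unequal source densities. The lower bounds hold even when all sources are known to be Laplace.

## 2 Related Work

Unrestricted nICA is not identifiable (Hyvärinen and Pajunen, 1999). One remedy is to observe an auxiliary variable (Hyvärinen et al., 2019; Khemakhem et al., 2020). Lyu and Fu (2022) and Jiang (2026) study finite samples in that setting. Their bounds rely on the auxiliary variable, which is absent here.

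Another remedy is to restrict the model. Kivva et al. (2022) combine piecewise affine maps with mixture priors, and Buchholz et al. (2022) treat conformal maps. Buchholz and Schölkopf (2024) prove approximate identifiability for nearly isometric mixing. Barin-Pacela et al. (2024) use axis-aligned density jumps to identify a quantization of the sources under general diffeomorphisms.

The closest work is Manring and Huang (2026). We take from it the idea that a kink in the change of variables formula must be cancelled by a kink in one output coordinate. Lemma 2 is a quantitative form of that idea.

The exponential loss of accuracy in continuation along a strip, our Lemma 1(b), is known; see Trefethen (2020, Theorem 4.1) for the half-strip. Flows of divergence-free fields were used to build spurious nICA solutions by Buchholz et al. (2022). To our knowledge, no stability estimate or recovery rate was known for analytic nICA with kinked sources.

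## 3 Preliminaries

Throughout, $k\ge2$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the induced matrix norm. We write $Q(s,r)$ for the closed real cube of radius $r$ about $s$, and $\mathcal T_a=\{z\in\mathbb C^k:|\operatorname{Im}z|<a\}$. Total variation, $\mathrm{TV}$, is half the $L^1$ distance.

Fix $a,L,\lambda>0$ and $M\ge\max(L,3/L,\lambda,1/\lambda)$. Unless stated otherwise, positive constants $c,C,\theta$ depend only on $k,a,L,\lambda,M$ and may change between lines. The symbol $\asymp$ means equality up to such constants.

**Definition 1 (Kinked function).** A continuous real function $\alpha$ on a closed interval, possibly $\mathbb R$, is *$A$-kinked* if at most $A$ breakpoints, pairwise at least $1/A$ apart, cut the interval into closed pieces such that:

1. on each piece, $\alpha$ agrees with a holomorphic function on the complex $1/A$-neighborhood of that piece, whose derivative is bounded there by $A$;
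2. at each breakpoint, $\alpha'$ jumps by at least $1/A$ in absolute value.

**Definition 2 (Rearrangement).** Let $\rho,\tilde\rho$ be positive densities on intervals, with distribution functions $F,\tilde F$. The *rearrangements* from $\rho$ to $\tilde\rho$ are $\tilde F^{-1}\circ F$ and $\tilde F^{-1}\circ(1-F)$.

These are the two monotone maps carrying $\rho$ to $\tilde\rho$. If $\rho=\tilde\rho$ is even, they are $t\mapsto\pm t$.

We use the two-constants theorem (Ransford, 1995, Theorem 4.3.7). Let $\Psi$ be holomorphic on a bounded planar domain, with $|\Psi|\le1$ and with $\limsup|\Psi|\le\delta$ at each point of a Borel boundary set $E$. Then $|\Psi(z)|\le\delta^{\omega(z,E)}$, where $\omega$ is harmonic measure.

**Lemma 1 (Propagation of smallness).** Let $0<\delta\le1$.

(a) Let $U\subset\mathbb C$ be bounded, open, convex and symmetric about $\mathbb R$, and let $K\subset U$ be compact. Suppose that $\Psi$ is holomorphic on $U^m$, $|\Psi|\le1$, and $|\Psi|\le\delta$ on a subset of $(K\cap\mathbb R)^m$ of measure at least $\mu>0$. Then $|\Psi|\le\delta^\theta$ on $K^m$, where $\theta=\theta(U,K,m,\mu)>0$.

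(b) Suppose that $\Psi$ is holomorphic on $\{z\in\mathbb C:|\operatorname{Im}z|<a\}$, $|\Psi|\le1$, and $|\Psi|\le\delta$ on $[-r,r]$. Then, with $\theta=\theta(a,r)>0$,
$$|\Psi(t)|\le\delta^{\theta\exp(-\pi t/(2a))}\qquad(t\ge0).$$

*Proof.* (a) First let $m=1$. Fix a closed disc $D$ in $U^+=U\cap\{\operatorname{Im}z>0\}$. The Poisson kernel of $U^+$ is bounded below on $D\times(K\cap\mathbb R)$, so the two-constants theorem gives $|\Psi|\le\delta^{c\mu}$ on $D$. A second application, in $U\setminus D$, gives the claim.

For $m>1$, Fubini's theorem gives a set of values of the first $m-1$ variables, of measure bounded below, whose slices have length bounded below. Apply the case $m=1$ on each such slice. Then apply induction for each fixed $z_m\in K$.

(b) The map $\zeta=\tanh(\pi z/(4a))$ takes the strip onto the unit disc. By (a), $|\Psi|\le\delta^\theta$ where $|\zeta|\le1/2$. The two-constants theorem in the remaining annulus gives the exponent $\theta\log(1/|\zeta|)/\log2$. Finally, $\log(1/\zeta(t))\ge2e^{-\pi t/(2a)}$ for $t>0$. ∎

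## 4 Main Result

We first specify the models, then prove a local lemma about a single kink, and then prove the stability theorem.

**Assumption 1.** The source density $\rho$ is positive on $\mathbb R$. Its logarithm is $M$-kinked and has a breakpoint in $[-M,M]$. On each of $t\ge M$ and $t\le-M$, the function $\rho(t)e^{\lambda|t|}$ is nonincreasing in $|t|$.

The Laplace density $\frac\lambda2e^{-\lambda|t|}$ qualifies. For suitable $\lambda$ and $M$, so do asymmetric Laplace densities and finite Laplace mixtures.

Under Assumption 1, $\log\rho$ is $M$-Lipschitz. Together with the tail condition and $\int\rho=1$, this gives
$$\begin{gathered}\rho(t+t')\le C\rho(t)e^{-\lambda|t'|}\quad\text{if }tt'\ge0,\\ ce^{-M|t|}\le\rho(t)\le Ce^{-\lambda|t|},\qquad \rho\asymp\min(F,1-F).\end{gathered}\tag{1}$$
Hence any rearrangement $\varphi$ between two such densities satisfies
$$\tilde\rho(\varphi(t))\asymp\rho(t),\qquad|\varphi'|\asymp1.\tag{2}$$

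**Assumption 2.** The map $g$ is a diffeomorphism of $\mathbb R^k$ that extends holomorphically to $\mathcal T_a$, with $\|J_g\|\le M$ there. Its inverse $f$ satisfies $\|J_f\|\le L$ on $\mathbb R^k$.

Let $\mathcal M_L$ be the class of models $\mathfrak m=(g,\rho_1,\dots,\rho_k)$ satisfying both assumptions, and let $P_{\mathfrak m}$ be the law of $x$. The class $\mathcal M_M\supseteq\mathcal M_L$ is defined with $M$ in place of $L$.

For two models, set $\alpha_l=\log\rho_l$, $\tilde\alpha_l=\log\tilde\rho_l$ and $h=\tilde g\circ f$. Their log-likelihood ratio in source coordinates is
$$u(s)=\sum_l\alpha_l(s_l)-\sum_l\tilde\alpha_l(h_l(s))-\log|\det J_h(s)|.\tag{3}$$
The next lemma uses only local hypotheses.

**Lemma 2 (One kink isolates one source).** Let $A\ge1$ and $Q=Q(s^0,3)$. Assume the following.

- The map $h:Q\to\mathbb R^k$ is injective, and $\|J_h^{-1}\|\le A$ on $Q$.
- It extends holomorphically to the complex $1/A$-neighborhood of $Q$, with $\|J_h\|\le A$ there.
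- Each $\alpha_l$ is $A$-kinked on $[s^0_l-3,s^0_l+3]$, and each $\tilde\alpha_l$ is $A$-kinked on $h_l(Q)$.
- The number $\beta=s_i^0$ is a breakpoint of $\alpha_i$, and the function (3) satisfies $|u|\le\delta$ on $Q$.

Then for some $j$,
$$|\partial_lh_j|\le C\delta^\theta\quad\text{on }Q(s^0,1)\text{ for all }l\ne i.$$
Here and in the proof, constants depend only on $k$ and $A$.

*Proof.* We may assume that $\delta$ is positive and small. Put $\Pi_r=\{s\in Q(s^0,r):s_i=\beta\}$.

*Finding the cancelling kink.* Let $s\in\Pi_1$ and $t=\sqrt\delta$. Suppose that every $h_j(s)$ is farther than $At$ from all breakpoints of $\tilde\alpha_j$. By Cauchy's estimates, $u-\alpha_i(s_i)$ then has a bounded second derivative along the segment $s+[-t,t]e_i$. The jump of $\alpha_i'$ gives
$$4\delta\ge|u(s+te_i)+u(s-te_i)-2u(s)|\ge t/A-Ct^2,$$
which is false for small $\delta$.

There are boundedly many breakpoints. So for some $j$ and some breakpoint $\tilde\beta$ of $\tilde\alpha_j$, we have $|h_j-\tilde\beta|\le A\sqrt\delta$ on a subset of $\Pi_1$ of $(k-1)$-dimensional measure at least $c$. Lemma 1(a) in $k-1$ variables and Cauchy's estimates show that $h_j-\tilde\beta$ and its tangential first derivatives are $O(\delta^\theta)$ on $\Pi_2$. Each row of $J_h$ has absolute sum at least $1/A$. Therefore
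$$|h_j-\tilde\beta|\le C\delta^\theta,\qquad|\partial_ih_j|\ge\frac1{2A}\qquad\text{on }\Pi_2.\tag{4}$$

*Avoiding the other kinks.* The slab $S=\{s\in Q(s^0,1):|s_i-\beta|\le\tau\}$ has volume $2^k\tau$. If $\delta$ is small relative to $\tau$, then $|h_j-\tilde\beta|\le C\tau$ on $S$.

For $l\ne j$, consider the points of $S$ where $h_l$ is within $\sqrt\tau$ of a given breakpoint of $\tilde\alpha_l$. Their image lies in a box of volume $C\tau^{3/2}$. Since $h$ is injective and $|\det J_h|\ge A^{-k}$, they have volume at most $C\tau^{3/2}$ themselves. The same bound holds for the points of $S$ where $s_l$, $l\ne i$, is within $\sqrt\tau$ of a breakpoint of $\alpha_l$.

For a small constant $\tau$, these sets do not cover $S$. Project an uncovered point onto $\Pi_1$ and call the result $s^*$. At $s^*$, all these other coordinates are at least $\sqrt\tau/2$ from their breakpoints.

*Comparing the two sides.* Let $\alpha^+$ and $\alpha^-$ be the pieces of $\alpha_i$ to the right and left of $\beta$. Let $\tilde\alpha^\pm$ be the pieces of $\tilde\alpha_j$ at $\tilde\beta$, with $\tilde\alpha^+$ on the side toward which $h_j$ moves as $s_i$ increases. Define $u^\pm$ by using these pieces in (3), together with the pieces active at $s^*$ for the other terms.

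For a small constant $r$, both $u^\pm$ are holomorphic with bounded gradient on the polydisc of radius $2r$ about $s^*$. By (4), for small $\delta$,
$$u^\pm=u\quad\text{on }\{s\in Q(s^*,r):\pm(s_i-\beta)\ge r/2\}.$$
Thus both are bounded, and Lemma 1(a) gives $|u^\pm|\le C\delta^\theta$ on the polydisc of radius $r$. Their difference is
$$u^+-u^-=(\alpha^+-\alpha^-)(z_i)-(\tilde\alpha^+-\tilde\alpha^-)(h_j(z)).$$
Cauchy's estimate in a variable $l\ne i$ now yields
$$\big|(\tilde\alpha^+-\tilde\alpha^-)'(h_j)\,\partial_lh_j\big|\le C\delta^\theta\quad\text{on }Q(s^*,r/2).$$
The first factor has modulus at least $1/(2A)$ when $r$ and $\delta$ are small. One more application of Lemma 1(a) extends the bound on $\partial_lh_j$ to $Q(s^0,1)$. ∎

**Theorem 1 (Stability).** There are $c,C,\varepsilon_0>0$ with the following property. Let $\mathfrak m\in\mathcal M_L$ and $\tilde{\mathfrak m}\in\mathcal M_M$ satisfy $\mathrm{TV}(P_{\mathfrak m},P_{\tilde{\mathfrak m}})\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then there are a permutation $\sigma$ and rearrangements $\varphi_i$ from $\rho_i$ to $\tilde\rho_{\sigma(i)}$ such that the errors
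$$\Delta_i(s)=h_{\sigma(i)}(s)-\varphi_i(s_i)$$
satisfy, for every $i$:

(i) $|\Delta_i(s)|\le C(1+|s|)^2\,\varepsilon^{\,c\exp(-\kappa s_{(2)})}$ whenever $|s|\le c\log(1/\varepsilon)$;

(ii) $\mathbb E_{\mathfrak m}\,\Delta_i(s)^2\le C(\log1/\varepsilon)^{-q}$.

*Proof.* There are three steps. Step 1 makes $u$ uniformly small on a large cube. Step 2 applies Lemma 2 along the kink hyperplanes and continues its conclusion away from them. Step 3 shows that control of $k-1$ coordinates determines the remaining one.

Put $N=\log(1/\varepsilon)$ and $R=N/(4kM)$. Throughout, $\varepsilon$ is small.

**Step 1.** On $\mathbb R^k$, both $J_h$ and $J_h^{-1}$ are bounded. The second derivatives of $g$ are bounded on $\mathcal T_{a/2}$. So for each real $x$, the contraction
$$z\mapsto z-J_g(x)^{-1}(g(z)-y)$$
gives a holomorphic inverse of $g$, defined for $y$ in a polydisc of fixed radius $c$ about $g(x)$ and taking values in $\mathcal T_{a/2}$. These inverses agree with $f$ at real points and therefore glue together. Hence $h$ extends to $\mathcal T_c$ with bounded Jacobian. In particular, its derivatives of orders one to three are bounded on $\mathbb R^k$, and $u$ is $C$-Lipschitz.

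Let $p(s)=\prod_l\rho_l(s_l)$. Changing variables by $g$ gives $\int p\,|1-e^{-u}|\le2\varepsilon$. Take $|s|\le2R$ and put $\delta=\min(1,|u(s)|)$. On $Q(s,c\delta)$ we have $|u|\ge\delta/2$ and, by (1), $p\ge c\varepsilon^{1/2}$. Thus $\delta^{k+1}\le C\varepsilon^{1/2}$, and
$$|u|\le\varepsilon^c\quad\text{on }Q(0,2R).\tag{5}$$
Evaluating (3) at $0$ and using $\tilde\alpha_l(t)\le C-\lambda|t|$ also gives $|h(0)|\le C$.

**Step 2.** Choose a breakpoint $\beta_i\in[-M,M]$ of each $\alpha_i$. Lemma 2 applies at every $s^0$ with $s_i^0=\beta_i$ and $|s^0|\le R+1$. It gives a row of $J_h$ that is within $C\varepsilon^c$ of the axis $\mathbb Re_i$ throughout $Q(s^0,1)$.

Since $J_h$ and $J_h^{-1}$ are bounded, two rows cannot be this close to the same axis, and one row cannot be this close to two axes. The first fact and connectedness make the row index independent of $s^0$; call it $\sigma(i)$. The second fact, at $(\beta_1,\dots,\beta_k)$, makes $\sigma$ a permutation. Relabel the fitted sources so that $\sigma$ is the identity.

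To obtain the sharp constant $\kappa$, we continue in observation space. The coefficients of the form $W=d\tilde g_i\wedge dg_i$ are bounded and holomorphic on $\mathcal T_a$. Its pullback by $f$ is $dh_i\wedge ds_i$, so
$$|W(f(s))|\asymp\max_{l\ne i}|\partial_lh_i(s)|.$$
Given $|s|\le R+1$, let $s^0$ be $s$ with its $i$th coordinate replaced by $\beta_i$. Write $f(s)=f(s^0)+t\mathbf n$, with $\mathbf n$ real, $|\mathbf n|=1$ and $0\le t\le L(|s_i|+M)$.

Each coefficient of $z\mapsto W(f(s^0)+z\mathbf n)$ is bounded on $|\operatorname{Im}z|<a$. It is $O(\varepsilon^c)$ on $[-1/M,1/M]$, because $g$ maps the corresponding points into $Q(s^0,1)$. Lemma 1(b) gives
$$|\partial_lh_i(s)|\le C\exp(-cNe^{-\kappa|s_i|})\qquad(l\ne i).$$

If a function on $[-1,1]$ is bounded by $b\le C$ and has a bounded second derivative, Taylor's formula bounds its derivative at $0$ by $C\sqrt b$. Apply this to $\partial_lh_i$ in direction $e_i$. For a small constant $c_1$, set
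$$\eta(t)=\exp(-c_1Ne^{-\kappa t}).$$
Together with (5), we obtain, for $|s|\le R$ and $l\ne i$,
$$|\partial_lh_i(s)|+|\partial_l\partial_ih_i(s)|\le C\eta(|s_i|),\qquad|u(s)|\le\eta(0).\tag{6}$$

**Step 3.** Where at most one coordinate is large, (6) makes $J_h$ nearly triangular. Along each coordinate line, (3) then becomes an approximate one-dimensional transport equation. Appendix A integrates this equation and derives (i) and (ii). ∎

The case $\delta=0$ of Lemma 2 recovers exact identifiability, with no tail condition or global bound. Consider positive continuous densities on open intervals, each with finitely many analytic pieces. Assume that the pieces continue across their breakpoints and that the derivative jumps at each breakpoint. Suppose that each $\rho_i$ has a breakpoint, and that an analytic diffeomorphism $h$ between the product intervals carries $\prod\rho_i$ to $\prod\tilde\rho_i$.

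Then $u=0$, and Lemma 2 applies to a rescaled small cube about $(\beta_1,\dots,\beta_k)$. By the identity theorem, each $h_{\sigma(i)}$ depends only on $s_i$, so it is a rearrangement. For one kink, this covers the hypothesis of Manring and Huang. With several kinks, they place their continuation requirement only around the middle breakpoints.

### 4.1 Optimality and Sample Complexity

For the lower bounds we allow an estimate to be corrected by the best permutation and the best monotone rescalings. For measurable $\hat g:\mathbb R^k\to\mathbb R^k$, define
$$\mathcal L(\hat g,\mathfrak m)=\min_\sigma\sum_i\ \inf_{\psi\text{ monotone}}\mathbb E_{\mathfrak m}\big|g_i(x)-\psi(\hat g_{\sigma(i)}(x))\big|^2.$$
Taking $\psi=\varphi_i^{-1}$ and using (2) gives $\mathcal L(\tilde g,\mathfrak m)\le C\sum_i\mathbb E\Delta_i^2$ in Theorem 1.

**Theorem 2 (Sharpness).** Let $\varepsilon>0$ be small. In each part below there are models $\mathfrak m,\tilde{\mathfrak m}\in\mathcal M_L$ with all source densities equal to $\frac\lambda2e^{-\lambda|t|}$, with $\mathrm{TV}(P_{\mathfrak m},P_{\tilde{\mathfrak m}})\le\varepsilon$, and with $\|J_h-I\|\le1/2$ on $\mathbb R^k$.

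(i) For any prescribed $s\in\mathbb R^k$, they can be chosen so that
$$|h(s)-s|\ge c\,\varepsilon^{\,C\exp(-\kappa s_{(2)})}.$$

(ii) They can be chosen so that, for every measurable $\hat g$,
$$\mathcal L(\hat g,\mathfrak m)+\mathcal L(\hat g,\tilde{\mathfrak m})\ge c(\log1/\varepsilon)^{-q}.$$

The proof is in Appendix B. Since $\|J_h-I\|\le1/2$, the permutation and rearrangements produced by the proof of Theorem 1 are identities for these pairs. So (i) shows that the exponent in Theorem 1(i) is optimal up to a constant factor. Taking $\hat g=\tilde g$ in (ii) shows that Theorem 1(ii) is optimal up to a constant factor.

**Theorem 3 (Minimax rate).** For all large $n$, with the infimum over estimators based on $n$ independent observations,
$$\inf_{\hat g}\sup_{\mathfrak m\in\mathcal M_L}\mathbb E\,\mathcal L(\hat g,\mathfrak m)\asymp(\log n)^{-4a\lambda/(\pi L)}.$$
One estimator attaining this rate also satisfies Theorem 1(i) with $\varepsilon=n^{-1/(2k+4)}$, with probability at least $1-Cn^{-1/(2k+4)}$.

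*Proof.* Each observation density $p_{\mathfrak m}$ has a $C$-Lipschitz logarithm and is at most $Ce^{-\lambda|x-f(0)|/L}$. A histogram $\hat p$ with cells of side $b\le1$ therefore satisfies
$$\mathbb E\|\hat p-p_{\mathfrak m}\|_1\le Cb+\sum_{\text{cells}}\sqrt{P_{\mathfrak m}(\text{cell})/n}\le Cb+C(nb^k)^{-1/2}.$$
Take $b=n^{-1/(k+2)}$. Fix a sequence in $\mathcal M_L$ whose observation densities are $L^1$-dense in the class. Let $\hat{\mathfrak m}$ be its first member whose distance to $\hat p$ is within $1/n$ of the infimum. Then $\mathbb E\,\mathrm{TV}(P_{\hat{\mathfrak m}},P_{\mathfrak m})\le Cn^{-1/(k+2)}$.

By Markov's inequality, Theorem 1 applies with the stated $\varepsilon$ and probability. On the exceptional event, constant functions $\psi$ give $\mathcal L\le C$. This proves the upper bound.

For the lower bound we use Le Cam's two-point method (Tsybakov, 2009). Take the pair in Theorem 2(ii) with $\varepsilon=1/(2n)$. The two laws of the sample have total variation at most $1/2$. Integrating Theorem 2(ii) against the minimum of their densities shows that the two risks sum to at least $c(\log2n)^{-q}$. ∎

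### 4.2 Model Architecture

Assumption 2 holds, for suitable constants, for any composition of invertible affine maps and residual blocks
$$x\mapsto x+W_2\tanh(W_1x+b),\qquad\|W_2\|\,\|W_1\|<1.$$
Each block is a bi-Lipschitz diffeomorphism of $\mathbb R^k$. It has a bounded holomorphic Jacobian on every tube of half-width below $\pi/(2\|W_1\|)$, and it maps thin tubes into thin tubes. Weight norms therefore give an explicit admissible $a$, and with it a guaranteed exponent $q$.

### 4.3 Assumption Tightness

*The bound on the tube cannot be dropped.* Manring and Huang observe that analytic maps can approximate measure-preserving mixtures of compactly supported sources, and they expect Laplace sources to escape this problem. The problem also occurs for Laplace sources.

Let $H\ne0$ be a smooth bump supported in the open positive quadrant. The short-time flow $\Phi$ of
$$e^{\lambda(s_1+s_2)}(\partial_2H,-\partial_1H),$$
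acting on the first two coordinates, preserves the Laplace law. It satisfies $\|J_\Phi-I\|\le1/2$ and is not a signed permutation. Convolving $\Phi$ with narrowing Gaussians gives entire maps that obey the same Jacobian bound on $\mathbb R^k$, and so are diffeomorphisms of $\mathbb R^k$. They converge to $\Phi$ uniformly in $C^1$. Their total variation error tends to zero by Scheffé's lemma, while their source error does not.

*Rearrangements cannot be replaced by affine maps, even if $\rho=\tilde\rho$.* Let $S$ be Laplace and $\psi(t)=2t+\sqrt{1+t^2}$. The density of $\psi(S)$ has one kink and is preserved by the analytic diffeomorphism $t\mapsto\psi(-\psi^{-1}(t))$. The limiting slopes of this map are $-3$ and $-1/3$, so it is not affine. For general asymmetric densities, the ambiguity class in Theorem 1 of Manring and Huang must therefore be enlarged to that of Definition 2.

### 4.4 Limitations

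The rates concern square, noiseless mixing and sources with exponential tails. We do not track the dependence of constants on $k$, and the estimator in Theorem 3 is not computationally efficient. The lower bounds are worst-case statements over $\mathcal M_L$, so a fixed architecture with finitely many parameters may admit faster rates. We report no experiments.

## 5 Conclusion and Future Work

Under a bound on the analytic continuation, kinks identify nICA stably, even when the source densities are unknown. Recovery is polynomial on bounded sets. The mean squared error is dominated by the event that two sources are both far from their kinks, and its optimal rate is $(\log n)^{-4a\lambda/(\pi L)}$.

It remains open to find the exact constant in the pointwise exponent, and the rates for noisy observations near a submanifold.

## References

- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien and P. Vincent. On the identifiability of quantized factors. *CLeaR*, 2024.
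- S. Buchholz, M. Besserve and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.
- A. Hyvärinen, H. Sasaki and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- Y. Jiang. Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850, 2026.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
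- Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
- I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60, 2020. arXiv:1908.11097.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proof of Theorem 1, Step 3

Put $T=\kappa^{-1}\log N$, so that $\eta(t)=\exp(-c_1e^{\kappa(T-t)})$. This function is increasing, and
$$\eta(d-t)\le e^{-c_1\kappa t}\eta(d)\qquad(d\le T,\ t\ge0).\tag{7}$$
Let $T_0=T-C_0$, where the constant $C_0$ is large enough to make $\eta(T_0)$ as small as required below. The constants up to and including (13) do not depend on $C_0$.

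**Splitting the likelihood ratio.** Let $\Omega=\{s:|s|\le R,\ s_{(2)}\le T_0\}$. Every non-diagonal term in the expansion of $\det J_h$ contains off-diagonal entries from two rows. One of these rows has $|s_i|\le s_{(2)}$. By (6),
$$\det J_h=\prod_i\partial_ih_i+O(\eta(s_{(2)}))\quad\text{on }\Omega.$$
Hence $|\partial_ih_i|\ge c$ on $\Omega$. Since $\Omega$ is connected, we may reflect fitted sources so that $\partial_ih_i\ge c$ there. Define
$$G_i(s)=\tilde\alpha_i(h_i(s))+\log\partial_ih_i(s)-\alpha_i(s_i).$$
Then (3) and (6) give
$$\Big|\sum_iG_i(s)\Big|\le C\eta(s_{(2)})\quad\text{on }\Omega.\tag{8}$$

Fix $0\le d\le T_0$. Suppose that $s,s'\in Q(0,R)$ differ only in coordinate $l$, and that their other coordinates lie in $[-d,d]$. The segment between them lies in $\Omega$, and
$$|G_i(s)-G_i(s')|\le C(1+|s-s'|)\eta(d)\quad\text{for all }i.\tag{9}$$
For $i\ne l$ this follows from (6). The case $i=l$ then follows from (8).

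Put $w(t)=1+(|t|-d)_+$. Given $s\in Q(0,R)$ with $s_{(2)}\le d$, first clip its largest coordinate to $[-d,d]$. Then clip the coordinates one at a time to radius $(d-1)_+$, then to $(d-2)_+$, and so on down to $0$. Apply (9) at each radius and sum using (7). This gives
$$|G_i(s)-G_i(0)|\le C_1\eta(d)\,w(|s|).\tag{10}$$

**Integrating along a line.** Fix $i$, and fix the other coordinates at values in $[-d,d]$. Let $y(t)$ be the value of $h_i$ when $s_i=t$. Drop the index $i$ from the densities, write $\eta=\eta(d)$, and put $\varphi_i=\tilde F^{-1}\circ F$ and $K=e^{G_i(0)}$. By (10),
$$\frac{d}{dt}\tilde F(y(t))=K\rho(t)e^{E(t)},\qquad|E(t)|\le C_1\eta\,w(t)\qquad(|t|\le R).$$

We may assume that $C_1\eta\le\min(1,\lambda/2)$. Suppose that $0\le t\le R$ and $C_1\eta w(t)\le1$. For $t\le t'\le R$,
$$|E(t')|\le C_1\eta\,(w(t)+t'-t)\le1+\lambda(t'-t)/2.$$
Using $|e^E-1|\le|E|e^{|E|}$ and (1), we obtain
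$$\int_t^R\rho\,|e^E-1|\le C\eta\,w(t)\rho(t).$$

Next, $y'\ge c$ and $|y(0)|\le C(1+d)\le C\log N$. Hence $y(R)\ge cN$ and $y(-R)\le-cN$. The tail masses of $\rho$ beyond $\pm R$, and of $\tilde\rho$ beyond $y(\pm R)$, are thus at most $\varepsilon^{2c_2}$ for some $c_2>0$. Integration from $t$ to $R$ yields
$$1-\tilde F(y(t))=K\big[1-F(t)+O(\eta w(t)\rho(t)+\varepsilon^{2c_2})\big]+O(\varepsilon^{2c_2}).$$
For $t\le0$, the same formula holds with $\tilde F$ and $F$ in place of $1-\tilde F$ and $1-F$. Adding the two formulas at $t=0$ gives $K=1+O(\xi)$, where $\xi=\eta+\varepsilon^{c_2}$.

Choose $c_3\le1/(4kM)$ so that $\rho(t)\ge c\varepsilon^{c_2}$ for $|t|\le c_3N$. For such $t$ with $C_1\eta w(t)\le1$, the formulas above and (1) give
$$|\tilde F(y(t))-F(t)|\le C\xi\,w(t)\rho(t).$$
On the other hand, (2) and the Lipschitz bound on $\log\tilde\rho$ give
$$|\tilde F(y(t))-\tilde F(\varphi_i(t))|\ge c\rho(t)\min(1,|y(t)-\varphi_i(t)|).$$
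Since $\tilde F\circ\varphi_i=F$, it follows that $|y(t)-\varphi_i(t)|\le C\xi w(t)$ whenever $\xi w(t)\le c_4$, for a small constant $c_4$.

We may assume that $\xi\le c_4$, so this covers $|t|\le d$. If $\xi w(t)>c_4$, Lipschitz continuity starting from $\pm d$ gives the bound $Cw(t)\le C\xi w(t)^2$. In all cases,
$$|y(t)-\varphi_i(t)|\le C\xi\,w(t)^2\qquad(|t|\le c_3N).\tag{11}$$

**The pointwise bound.** Let $|s|\le c_3N$ and $d=s_{(2)}\le T_0$. If $|s_i|=|s|$, then (11) applies directly. Otherwise, first clip the largest coordinate to $[-d,d]$. By (6), this changes $h_i$ by at most $C(|s|-d)\eta(d)$. Either way,
$$|\Delta_i(s)|\le C\big(\eta(s_{(2)})+\varepsilon^{c_2}\big)(1+|s|-s_{(2)})^2.\tag{12}$$
Taking $d=T_0$ in (11) shows that $|\Delta_i|\le C$ on $Q(0,T_0)$. Since $\Delta_i$ is Lipschitz,
$$|\Delta_i(s)|\le C\big(1+(|s|-T_0)_+\big)\quad\text{on }\mathbb R^k.\tag{13}$$
Part (i) follows from (12) when $s_{(2)}\le T_0$. Otherwise it follows from (13), because $\varepsilon^{c\exp(-\kappa s_{(2)})}$ is then bounded below by a constant.

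**The mean squared bound.** By (1), at the cost of a constant factor we may treat the $|s_l|$ as independent exponential variables of rate $\lambda$. The gap $|s|-s_{(2)}$ is then exponential and independent of $s_{(2)}$. The density of $s_{(2)}$ at $d$ is at most $Ce^{-2\lambda d}$.

By (13), the region $|s|>c_3N$ contributes at most $C\varepsilon^c$ to $\mathbb E\Delta_i^2$, and the region $s_{(2)}>T_0$ contributes at most $Ce^{-2\lambda T}$. By (12), the remainder contributes at most
$$C\varepsilon^c+C\int_0^T\eta(t)^2e^{-2\lambda t}\,dt\le C\varepsilon^c+Ce^{-2\lambda T}\int_0^\infty\exp(2\lambda t-2c_1e^{\kappa t})\,dt.$$
The last integral is finite and $e^{-2\lambda T}=N^{-q}$. This proves (ii). ∎

## Appendix B. Proof of Theorem 2

We construct a flow that preserves the observation density exactly in one quadrant and is very close to the identity near the kinks.

Rescaling $x$ reduces the problem to $L=1$, so that $\kappa=\pi/(2a)$. After this rescaling it suffices to bound the unmixing Jacobians by $3$, since $M\ge3/L$. Constants below do not depend on the parameters $B\ge1$ and $X_1,X_2\ge0$.

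**The flow.** Set $b=e^{-a^2}/2$ and
$$\gamma(z)=z+b\int_0^ze^{-t^2/4}\,dt,\qquad\omega=\gamma'e^{-\lambda\gamma},\qquad\ell=\omega'/\omega.$$
On $|\operatorname{Im}z|<2a$ we have $|\gamma'-1|\le1/2$, and $\ell,\ell'$ are bounded. On $\mathbb R$ we have $\gamma'\ge1$ and $|\gamma(t)-t|\le1$.

For a small constant $\nu>0$, define
$$\chi(z)=\exp(-z^2-B\cosh\kappa z),\qquad\chi_1=\chi'+\ell\chi,$$
$$v(z_1,z_2)=\nu B^{-2}\big(\chi(z_1)\chi_1(z_2),\ -\chi_1(z_1)\chi(z_2)\big).$$
Because $\omega\chi_1=(\omega\chi)'$, the field $\omega(z_1)\omega(z_2)v$ has zero divergence.

Consider the enlarged strip
$$S=\Big\{t+\mathrm iy:|y|<a+\frac{a}{B\cosh\kappa t}\Big\}.$$
On $S$ we have $B\operatorname{Re}\cosh\kappa z=B\cosh\kappa t\cos\kappa y\ge-\pi/2$. Direct differentiation gives $|\chi^{(j)}|\le CB^je^{-t^2/2}$ for $j\le2$. Put $\Gamma(z)=\exp(-\frac12\sum_{j\le2}(\operatorname{Re}z_j)^2)$. Then
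$$|v|\le C\nu B^{-1}\Gamma,\qquad\|J_v\|\le C\nu\Gamma\qquad\text{on }S^2.$$

If $|\operatorname{Im}z|<a$, the polydisc about $z$ of radius $cB^{-1}\Gamma(z)$ lies in $S^2$, and $\Gamma\le2\Gamma(z)$ on it. For small $\nu$, the trajectory from $z$ stays in this polydisc up to time one. The time-one map $\Phi$ is therefore holomorphic on the full tube, and by Gronwall's inequality
$$|\Phi(z)-z|+\|J_\Phi(z)-I\|\le C\nu\Gamma(z).\tag{14}$$
On $\mathbb R^2$ it is a diffeomorphism preserving the measure $\omega(x_1)\omega(x_2)\,dx$. Extend it by the identity in the other coordinates.

**The two models.** Give both models Laplace sources, and put
$$g(x)=\big(X_1+\gamma(x_1),\,X_2+\gamma(x_2),\,x_3,\dots,x_k\big),\qquad\tilde g=g\circ\Phi.$$
For small $\nu$, both Jacobians have norm at most $3$ on $\mathcal T_a$, and $\|J_h-I\|\le1/2$ on $\mathbb R^k$. Clearly $\|J_g^{-1}\|\le1$ on $\mathbb R^k$.

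For real $x$ and $j\le2$, the bound $|\Phi_j-x_j|\le1$ gives $\gamma'(\Phi_j)\ge1+be^{-1/2}\Gamma(x)$. The nontrivial block of $J_{\tilde g}^{-1}$ thus has norm at most
$$\frac{1+C\nu\Gamma(x)}{1+be^{-1/2}\Gamma(x)}\le1$$
for small $\nu$. Both models belong to the class.

**Their distance.** The observation densities satisfy $p_{\tilde{\mathfrak m}}=(p_{\mathfrak m}\circ\Phi)\det J_\Phi$. Where $g_1,g_2>0$, the factor of $p_{\mathfrak m}$ involving $x_1,x_2$ is a constant multiple of $\omega(x_1)\omega(x_2)$. If $x_j\ge3-X_j$ for both $j=1,2$, then $g_1$ and $g_2$ are positive at both $x$ and $\Phi(x)$. The two densities then agree at $x$.

Let $d=\min(X_1,X_2)$. From any other starting point, one of the first two coordinates stays below $4-d$ along the whole trajectory. That coordinate satisfies $\cosh\kappa x_j\ge c_5e^{\kappa d}$ for a constant $c_5>0$. At real points,
$$|v|+\|J_v\|\le C\nu\exp(-B\cosh\kappa x_1-B\cosh\kappa x_2).$$
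Since $\log p_{\mathfrak m}$ is Lipschitz, we get $|\log(p_{\tilde{\mathfrak m}}/p_{\mathfrak m})|\le C\nu\exp(-c_5Be^{\kappa d})$ everywhere. Fixing $\nu$ small enough,
$$\mathrm{TV}(P_{\mathfrak m},P_{\tilde{\mathfrak m}})\le\exp(-c_5Be^{\kappa d}).\tag{15}$$

**Part (i).** By symmetry, assume that $s_1\ge s_2=s_{(2)}$. Take $X_j=s_j$ and $B=\max(1,Ne^{-\kappa d}/c_5)$, where $N=\log(1/\varepsilon)$. Then (15) is at most $\varepsilon$.

We have $v(0)=\nu\lambda(1+b)B^{-2}e^{-2B}(-1,1)$. For small $\nu$, the field $v$ is $\frac14$-Lipschitz on $\mathbb R^2$, so $|\Phi(0)-v(0)|\le|v(0)|/2$. The first two coordinates of $f(s)$ are zero. Therefore
$$|h_1(s)-s_1|=|\gamma(\Phi_1(0))|\ge cB^{-2}e^{-2B}\ge ce^{-4B}\ge c\,\varepsilon^{C\exp(-\kappa d)}.$$

**Part (ii).** Take $B=1$ and $X_1=X_2=d$, where $e^{\kappa d}=N/c_5$. Again (15) is at most $\varepsilon$. Now $\Phi$ does not depend on $\varepsilon$, and $g,\tilde g$ depend on it only through additive constants.

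No $\Phi_j$ is a function of $x_1$ alone. For $j\ne1$ this holds because $\partial_j\Phi_j\ne0$. For $j=1$ it holds because $\Phi_1(0)\ne0$, while $\Phi_1(0,x_2)\to0$ as $x_2\to\infty$ by (14). Hence, for every $j$, the map $(g_1,\tilde g_j)$ has rank two somewhere, and its image has interior points.

So for each $j$ and each prescribed sign there are balls $D,D'$, independent of $\varepsilon$, with the following property. For all $x\in D$ and $x'\in D'$, the differences
$$g_1(x)-g_1(x'),\qquad\tilde g_j(x)-\tilde g_j(x')$$
both exceed a constant $c_6$ in absolute value, and their product has the prescribed sign. On these finitely many balls, both observation densities are at least $ce^{-2\lambda d}$.

Now fix $\hat g$, and fix any permutations and monotone maps in the two losses. The coordinate of $\hat g$ assigned to $g_1$ in the first loss is assigned to some $\tilde g_j$ in the second. The resulting predictions $V$ and $\tilde V$ are monotone functions of that one coordinate. Thus the product
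$$(V(x)-V(x'))(\tilde V(x)-\tilde V(x'))$$
is either always nonnegative or always nonpositive.

Choose $D,D'$ for the opposite sign. The quantity $|g_1-V|+|\tilde g_j-\tilde V|$ cannot be below $c_6/2$ at a point of $D$ and also at a point of $D'$. It is therefore at least $c_6/2$ throughout one of the two balls. Integrating over that ball gives
$$\mathcal L(\hat g,\mathfrak m)+\mathcal L(\hat g,\tilde{\mathfrak m})\ge ce^{-2\lambda d}\ge cN^{-q}.\qquad∎$$
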